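# Noise-adaptive incentive selection under a deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

A requester who runs crowdsourcing contests must divide a budget $B$ among $I$ incentives within $T$ periods, knowing neither their effectiveness nor their noise. Truong et al. bound the regret of their HAIS algorithm by $O(\sqrt{B/c})$, where $c$ is the average cost, provided that its auxiliary estimates are correct. We give an algorithm that needs no such proviso, and we determine how many periods adaptation to unknown noise requires. Utilities are assumed independent and bounded, and $V$ denotes the unknown cost-weighted sum of their variances.

For any allowance $A$ above a threshold logarithmic in $B$, our algorithm has regret $O(\sqrt{BV}+A)$ and uses $O(\Psi)$ periods. Here $\Psi$ is an explicit function of $A$, $B$, the costs and the group sizes. For large budgets, and allowances up to the order of the worst-case regret, $\Omega(\Psi)$ periods are necessary for every cost profile. With unit costs and group sizes and large $B\ge I^2$, regret $O(\sqrt{BV}+I\log B)$ thus takes $\Theta(\log\log B+\log I/\log\log B)$ periods. For fixed incentives and fixed $T\ge3$, we also find all exponents $0\le\alpha\le\beta\le1$ for which regret $B^\alpha+\sqrt V B^\beta$ is attainable up to logarithmic factors.

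**Keywords** Incentive · Crowdsourcing · Batched bandits · Unknown variance

## 1 Introduction

A crowdsourcing contest can be run with many prize structures and group sizes, and a requester learns which works best only by paying for trials. Contests also take time, so the allocation can be revised only a few times before the deadline. Truong et al. [1] formalise this as the *incentive selection problem* (ISP) and propose the HAIS algorithm for it.

Their Theorem 1 gives regret $O(\sqrt{B/c})$. It assumes that the auxiliary estimates made by HAIS, including those of the spread of the utilities, are correct. It also tunes a parameter using the unknown gaps between incentives, and it does not quantify the role of the deadline.

The noise and the deadline are in fact closely linked. An incentive that has looked perfectly steady may hide rare participants who perform very differently. A requester who wants small regret when the noise is small must therefore scale up cautiously, and caution uses up periods. We measure this effect. With the notation of Section 3, our contributions are:

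1. We introduce NAIS, which has regret $O(\sqrt{BV}+A)$ for any chosen $A\ge C+UL$. It knows neither gaps nor variances, its constants are universal, and it needs $O(\Psi(A))$ periods (Theorem 1).
2. We prove that $\Omega(\Psi(A))$ periods are necessary for all costs and group sizes, when $B/U\ge I$ is large and $C+UL\le A\le\sqrt{BU}$. This holds even if polylogarithmic factors in the regret are conceded (Theorem 2).
3. For fixed incentives and a fixed deadline $T\ge3$, we determine the attainable guarantees $B^\alpha+\sqrt VB^\beta$ up to logarithmic factors. Requiring polylogarithmic regret on noise-free instances costs exactly two periods in the worst-case exponent (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents NAIS and Section 5 gives its guarantee and the lower bounds. Section 6 treats short deadlines and Section 7 concludes. The proofs are in the appendices.

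## 2 Related work

Budget-limited bandits [2, 3] allow unequal costs but observe each pull before choosing the next. Batched bandits [4–6] limit the number of periods. With unit costs and a fixed number of arms, the worst-case regret in $T$ periods is $B^{1/(2-2^{1-T})}$ up to logarithmic factors. For any number of arms, $O(\log\log B)$ periods give $\tilde O(\sqrt{IB})$. These are the closest results to ours, but they use a known bound on the noise and do not improve when the true noise is smaller. We show that obtaining this improvement can require exponentially more periods. Jiang and Ma [7] found a price of adaptation in a different batched problem, where a margin parameter is unknown.

Without a deadline, and with unit costs, UCB-V [8] adapts to unknown variances. Its analysis gives regret $O(\sqrt{BV\log B}+I\log B)$, even with the best arm omitted from $V$. MOSS [9] has worst-case regret $O(\sqrt{IB})$ but does not adapt to the variances. Our leading term is both adaptive and free of logarithms. Our main subject, however, is the number of periods that such a bound requires.

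We borrow several tools:

- elimination by confidence intervals [10], and confidence levels that fall as the precision rises [9];
- estimating a variance from pairs before estimating the mean [11, 12];
- choosing sample sizes from pilot estimates of the gaps [13];
- aggressive elimination in few rounds [14], with progress measured by total variance as in [12];
- the square-root grid of [4, 5] and the median of means [15].

Parts (a) and (b) of Theorem 2 adapt the classical arguments of [16] and [17]. Our use of events on which spending jumps across an interval follows [5].

## 3 The incentive selection problem

There are $I\ge2$ incentives. One application of incentive $i$ costs $c_i$ and recruits $g_i$ users, so the cost per user is $u_i=c_i/g_i$. We order the incentives so that $u_1\ge\dots\ge u_I$.

A user of incentive $i$ yields utility $u_iX$. The *output* $X\in[0,1]$ is drawn independently from an unknown law with mean $\delta_i$ (the density) and variance $\sigma_i^2$. An *instance* is a choice of these laws. If users within a contest are dependent, the model still applies with each contest treated as one user.

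In each of $T$ periods, a policy chooses how often to apply each incentive, using earlier periods' outputs and its own randomness. It may spend at most $B$ in total. Put
$$C=\sum_i c_i,\quad U_k=\sum_{i\ge k}u_i,\quad U=U_1,\quad v_i=u_i\sigma_i^2,\quad V=\sum_iv_i,\quad L=3+\ln\frac{IB}{U}.$$
We assume $B\ge C$ and set $U_k=0$ for $k>I$. Note that $V\le U/4$.

Fix a best incentive $*$, with density $\delta^*$, and let $\Delta_i=\delta^*-\delta_i$. If $x_i$ is the money spent on $i$, then
$$\mathrm{Regret}=B\delta^*-\mathbb E\sum_i\delta_ix_i .$$
Unlike the definition in [1], this also charges for unspent money. We write $x\lesssim y$ if $x$ is at most a universal constant times $y$.

## 4 The NAIS algorithm

Noise-Adaptive Incentive Selection (NAIS) takes an allowance $A\ge C+UL$ as input. We describe its subroutines (Sections 4.1 and 4.2), give an overview (Section 4.3), and then specify its two phases (Sections 4.4 and 4.5).

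### 4.1 Measuring an incentive

We describe policies as if they could request single users and had unlimited money. The final period requests $B$ worth of one incentive. The *loss* of a request for incentive $i$ is its cost times $\Delta_i$.

To execute such a policy, apply each incentive just often enough to cover the requests so far, and keep surplus outputs unread until they are requested. Stop as soon as an application is unaffordable. Spending on $i$ exceeds the requested amount by less than $c_i$, and less than $\max_i c_i$ is left over. Hence
$$\mathrm{Regret}\le\mathbb E\min\{B,\text{total loss}\}+2C.\tag{1}$$

We use Bernstein's inequality. For the mean of $n$ i.i.d. variables in $[0,H]$ with variance at most $s^2$, each one-sided deviation of at least $\gamma$ has probability at most $\exp(-n\gamma^2/(2s^2+2H\gamma/3))$.

For $\gamma\le1\le h$ and $b\ge\gamma$, a *$(b,\gamma,h)$-reading* of $i$ is the mean of $\lceil3bh/\gamma^2\rceil$ fresh outputs. It costs at most $4u_ibh/\gamma^2$. If also $b\ge\sigma_i^2$, each one-sided deviation of at least $\gamma$ has probability at most $e^{-h}$.

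**Measure$(i,\gamma)$** takes two periods and returns $(b,d)$.

1. Draw $\lceil10L/\gamma\rceil$ pairs $(X,X')$. Set $b=2\bar Y+\gamma$, where $\bar Y$ is the average of $(X-X')^2/2$.
2. Let $d$ be a $(b,\gamma,2L)$-reading of $i$.

### 4.2 Screening a set of incentives

This subroutine looks for a member of a set $S$ whose density is roughly $\tau$ or more. It is given numbers $b_i$ and $W\ge\sum_{i\in S}u_ib_i$. It uses the weights $p_i=\frac12(u_ib_i/W+1/I)$, whose sum is at most one.

**Screen$(S,\tau,\gamma,\ell)$** starts with all of $S$ as candidates. Round $r=0,1,\dots$ takes one period and uses $h_r=\ell^{2^r}$.

1. Take a $(b_i,\gamma,h_r)$-reading of each candidate, and keep those whose reading is at least $\tau$.
2. If none is kept, return nothing.
3. If the kept weight is at least $e^{-h_r/2}$, return a kept incentive, drawn with probability proportional to $p_i$. Otherwise start the next round.

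The set $S$ itself is not changed.

### 4.3 Algorithm overview

The *elimination phase* shrinks an interval that contains the densities of all surviving incentives. Shrinking it quickly is risky, because incentives with large gaps would be sampled at a needlessly fine precision. Each step therefore starts with a cheap *pilot* that guesses the gaps. A *probe* then measures each incentive just precisely enough to remove it if the guess was right. Only the survivors are measured at full precision.

High-confidence measurements eventually become too expensive. The *bisection phase* gains the last factor of $L$ in precision at lower confidence, and then commits to one incentive.

### 4.4 The elimination phase

Start with $S=\{1,\dots,I\}$, $a=0$, $\epsilon=1$, all $b_i=1$ and $\hat V=0$. Before each step compute
$$W=\hat V+U\epsilon,\qquad y=\frac{\epsilon}{L}\sqrt{B/W}.$$
If $y<1$, the phase ends. Otherwise, reading $A/0$ as $\infty$, set
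$$k=\lfloor y\rfloor,\qquad s=2\min\{y,A/U_k\}^{1/8},\qquad\epsilon'=\epsilon/s,\qquad\gamma=\epsilon'/4 .$$
The step has three parts. Calls within a part run in parallel over $i\in S$.

1. **Pilot.**
   - *Type I, if $A/U_k\ge L^2$.* For $i<k$, let $\tilde\delta_i$ be the mean of $\lceil U/(k\epsilon u_i)\rceil$ outputs. For $i\ge k$, let it be the estimate from Measure$(i,\gamma)$. Put $\tilde\delta=\max_i\tilde\delta_i$.
   - *Type II, otherwise.* Put $\ell=2L^{1/4}$, so that $s\le\ell$. Let $\tilde\delta_i$ be a $(b_i,\gamma,\ell)$-reading. In parallel, run Screen$(S,a+(q-1)\gamma,\gamma,\ell)$ for $q=0,\dots,\lfloor4s\rfloor$. Let $\tilde\delta$ be the largest threshold at which something is returned, or $a$ if there is none.

   In both cases, put $\tilde\Delta_i=\tilde\delta-\tilde\delta_i$.
2. **Probe.** Obtain $d_i$ from Measure$(i,\gamma_i)$, where $\gamma_i=\frac18\min\{\epsilon,\max\{\tilde\Delta_i,\epsilon'\}\}$. Remove $i$ from $S$ if $d_i+\gamma_i<\max_{i'}(d_{i'}-\gamma_{i'})$.
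3. **Completion.** Obtain new values $(b_i,d_i)$ from Measure$(i,\gamma)$, and let $d=\max_id_i$. Remove $i$ if $d_i<d-2\gamma$. Then set, in order,
$$a\leftarrow d-3\gamma,\quad\epsilon\leftarrow\epsilon',\quad b_i\leftarrow\max\{b_i,\epsilon\},\quad\hat V\leftarrow\max\Big\{\hat V,\sum_{i\in S}u_i(b_i-\epsilon)\Big\}.$$

### 4.5 The bisection phase

Freeze the $b_i$ and $W$. Put $\eta=\sqrt{W/B}$, $a_0=a$, $w_j=(3/4)^j\epsilon$ and $\ell_j=2\sqrt{w_j/\eta}$. Make any member of $S$ the *champion*. For $j=0,1,\dots$, while $w_j\ge\eta$:

1. Take a $(b_i,w_j,\ell_j)$-reading of each $i\in S$, and remove $i$ if the reading is at most $a_j-w_j$.
2. Run Screen$(S,a_j+w_j/2,w_j/4,\ell_j)$. If it returns an incentive, make that the champion and set $a_{j+1}=a_j+w_j/4$. Otherwise set $a_{j+1}=a_j$.

The final period is spent on the champion.

## 5 A regret bound for NAIS

The number of periods is governed by
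$$\Psi(A)=\ln L+\sum_{k=1}^I\frac1{k\ln(A/U_k)} .$$

**Theorem 1** *There is a universal constant $\kappa_0$ such that, for every $A\ge C+UL$, NAIS always finishes within $\kappa_0\Psi(A)$ periods. If $T\ge\kappa_0\Psi(A)$, then on every instance*
$$\mathrm{Regret}\le\kappa_0\big(\sqrt{BV}+A\big).$$

*Proof* See Appendix A. □

The next theorem shows that both terms of the regret, and the number of periods, are needed.

**Theorem 2** *Let the costs and group sizes be arbitrary.*

*(a) For every $\sigma\in(0,1/2]$ and every $T$, every policy has regret $\gtrsim\sigma\sqrt{BU}$ on some instance with $V\le\sigma^2U$.*

*Now fix $\kappa\ge1$. Suppose that $B/U\ge I$ and that $B/U$ exceeds a constant depending only on $\kappa$.*

*(b) For every $T$, a policy with regret at most $L^\kappa\sqrt{BU}$ on every instance has regret $\gtrsim C+UL$ on some instance with $V=0$.*

*(c) Let $C+UL\le A\le\sqrt{BU}$. A policy with regret at most $L^\kappa(\sqrt{BV}+A)$ on every instance needs $T\ge c_\kappa\Psi(A)$, where $c_\kappa>0$ depends only on $\kappa$.*

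*Proof* See Appendix B. □

**Remark 1** Suppose all costs equal $c$, as in the normalisation of [1]. Then $\sqrt{BV}=\sqrt{B/c}\,(\sum_i cv_i)^{1/2}$, and $cv_i$ is the variance of the utility of one contest. Theorem 1 therefore gives the rate of [1] uniformly over instances, with a coefficient equal in order to the true noise. By Theorem 2(c), its condition on $T$ cannot be dropped.

**Remark 2** If the $u_i$ are equal, $\Psi(A)$ has order $\ln L+\ln I/\ln(A/U)$. In particular, let $c_i=g_i=1$ and let $B\ge I^2$ be large. The number of periods needed for regret $O(\sqrt{BV}+I\log B)$ is then
$$\Theta\Big(\log\log B+\frac{\log I}{\log\log B}\Big).$$
When $I$ is a fixed power of $B$, this is exponentially more than the $O(\log\log B)$ periods that suffice for $\tilde O(\sqrt{IB})$. The cost profile matters: if $u_i\propto i^{-2}$, then $\Psi(A)$ has order $\ln L$ for every $I$.

## 6 Short deadlines

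When $T$ is a constant, regret of order $\sqrt B$ is not attainable uniformly. The requester must instead trade the regret on quiet instances against the regret on noisy ones.

**Theorem 3** *Fix $I$, the costs, the group sizes, $T\ge3$ and $0\le\alpha\le\beta\le1$. There are $T$-period policies with regret at most $(B^\alpha+\sqrt VB^\beta)\,\mathrm{polylog}(B)$, on all instances and for all large $B$, if and only if*
$$(2-2^{3-T})\beta+2^{2-T}\min\{2\alpha,\ \beta+\alpha/2\}\ge1.\tag{2}$$

*Proof* See Appendix C. □

**Remark 3** For $\alpha=\beta$, condition (2) gives the known exponent $\beta\ge1/(2-2^{1-T})$ of [4, 5]. For $\alpha=0$, it gives $\beta\ge1/(2-2^{3-T})$, which is the known exponent for $T-2$ periods.

## 7 Conclusions and future work

We gave a regret bound for the ISP that adapts to unknown noise. For large budgets, we determined up to constants how many periods such a bound needs, for every profile of costs and group sizes. We also found the trade-off for fixed deadlines.

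The results are theoretical. We have not optimised the constants, and we make no claim that NAIS outperforms HAIS at the budgets simulated in [1]. Theorem 3 treats $I$ as fixed, and its sharp dependence on $I$ remains open. So does the extension to random costs.

## Appendix A: Proof of Theorem 1

### A.1 The subroutines

Call Measure$(i,\gamma)$ *sound* if $\sigma_i^2\le b\le3\sigma_i^2+2\gamma$ and $|d-\delta_i|\le\gamma$.

**Lemma 1** *Given the past, a call with $\gamma\le1$ is sound with probability at least $1-4e^{-2L}$. A sound call costs $\lesssim Lv_i/\gamma^2+Lu_i/\gamma$.*

*Proof* The variable $(X-X')^2/2$ lies in $[0,1/2]$, has mean $\sigma_i^2$ and has variance at most $\sigma_i^2/2$. With $n\ge10L/\gamma$ pairs, Bernstein's inequality gives
$$\Pr\big(|\bar Y-\sigma_i^2|\ge(\sigma_i^2+\gamma)/2\big)\le2e^{-3n\gamma/14}\le2e^{-2L}.$$
Outside this event $b$ lies in the stated range, and the reading then fails with probability at most $2e^{-2L}$. The cost bound follows from the bound on $b$. □

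**Lemma 2** *Consider Screen with $\ell\ge2$, $\gamma\le1$ and all $b_i\ge\gamma$. For (b) and (c), assume also that all $b_i\ge\sigma_i^2$.*

*(a) It takes at most $1+\lceil\log_2^+(\ln(2L)/\ln\ell)\rceil$ periods. Round 0 spends at most $4\ell u_ib_i/\gamma^2$ on $i$. All later rounds together spend $\lesssim e^{-\ell/4}W/\gamma^2$.*

*(b) If some $i\in S$ has $\delta_i\ge\tau+\gamma$, it returns nothing with probability $\lesssim e^{-\ell}$.*

*(c) If $\delta_i\le\tau-\gamma$, it returns $i$ with probability $\lesssim p_ie^{-\ell/2}$, and its expected spending on $i$ is $\lesssim p_i\ell W/\gamma^2$.*

*Proof* (a) Since $p_i\ge1/(2I)\ge e^{-L}$, it stops at the latest in the first round with $h_r\ge2L$. Round $r+1$ runs only on weight below $e^{-h_r/2}$, and $u_ib_i\le2Wp_i$. That round therefore costs at most $8h_r^2e^{-h_r/2}W/\gamma^2$. Sum over $r$.

(b) Incentive $i$ must fail some round, which has probability at most $\sum_re^{-h_r}$.

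(c) Incentive $i$ passes round $r$ with probability at most $e^{-h_r}$. If it does, it is returned in that round with probability at most $p_ie^{h_r/2}$, and its next reading costs at most $8p_iWh_r^2/\gamma^2$. Sum over $r$ and add the cost of round 0. □

### A.2 The number of periods

A subscript $j$ denotes a value used in step $j$ of the elimination phase. Each step takes at most seven periods, because a type II pilot takes at most three by Lemma 2(a).

Put $f(k)=\ln(A/U_k)$, which is nondecreasing, and $\xi_j=\ln y_j$. We have $y^{-2}=(L^2/B)(\hat V/\epsilon^2+U/\epsilon)$, and $\hat V$ never decreases. Hence $y_{j+1}\le y_j/\sqrt{s_j}$, that is,
$$\xi_{j+1}\le\xi_j-\tfrac12\ln2-\tfrac1{16}\min\{\xi_j,f(k_j)\}.$$
Since $0\le\xi_j\le L$ in every executed step, the minimum equals $\xi_j$ in $O(\ln L)$ steps.

For the other steps, $k_j\le I$, and the intervals $(\xi_j-f(k_j)/16,\xi_j]$ are disjoint subsets of $[0,\ln(I+1))$. The function $1/f(\lfloor e^\xi\rfloor)$ has integral at least $1/16$ over each of them. Its integral over the whole range is at most $\sum_{k\le I}1/(kf(k))$. So the phase takes $O(\Psi(A))$ periods.

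The bisection phase starts with $\epsilon<L\eta$, so it has $K=O(\ln L)$ steps. For $1\le n\le K$ we have $\ln\ell_{K-n}\ge n/7$. By Lemma 2(a), the phase takes at most
$$1+3K+\sum_{n\ge1}\log_2^+\big(7\ln(2L)/n\big)=O(\ln L)$$
periods.

### A.3 Loss in the elimination phase

Put $z_j=\epsilon_jB/(UL^2)$. Since $W_j\ge U\epsilon_j$, every executed step has $z_j\ge y_j^2\ge1$. Each step at least halves $\epsilon_j$ and $z_j$, so there are $O(L)$ steps.

Let $\mathcal G$ be the event that all calls of Measure are sound. Then $\Pr(\mathcal G^c)\lesssim ILe^{-2L}\le U/B$, so $\mathcal G^c$ contributes $O(U)$ to (1). We bound the expected loss on $\mathcal G$.

If all calls before step $j$ are sound, induction on the steps gives $*\in S_j$ and, for all $i\in S_j$,
$$\delta_i\in[a_j,a_j+\epsilon_j],\qquad\max\{\sigma_i^2,\epsilon_j\}\le b_i\le3\sigma_i^2+\epsilon_j,\qquad\sum_{i'\in S_j}u_{i'}b_{i'}\le W_j\le3V+U\epsilon_j.\tag{3}$$
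In particular, $\Delta_i\le\epsilon_j$ on $S_j$. We also use the standard inequality
$$\sum_i\frac{t_i}{\sqrt{t_i+t_{i+1}+\cdots}}\le2\sqrt{\textstyle\sum_it_i}\qquad(t_i\ge0).\tag{4}$$

Call the two terms in the cost bound of Lemma 1 the *noise part* and the *range part*. In a type II pilot, the direct reading of $i$ and round 0 of all screens cost
$$\lesssim s^3\ell\,u_ib_i/\epsilon^2\lesssim Lv_i/\epsilon^2+Lu_i/\epsilon,$$
which we split in the same way. The following four items cover all spending.

**(i) All noise parts.** In step $j$, these total $\lesssim Lv_i/\epsilon_{j+1}^2$ for incentive $i$. Let $J(i)$ be the last executed step with $i\in S_j$. Summing a geometric series and using $s^2\le4y$, the loss for $i$ is
$$\lesssim Lv_is_{J(i)}^2/\epsilon_{J(i)}\lesssim v_i\sqrt{B/W_{J(i)}} .$$
By (3), $W_{J(i)}\ge\sum_{i':J(i')\ge J(i)}v_{i'}$. Order the incentives by $J(i)$ and apply (4). The total is $\lesssim\sqrt{BV}$.

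**(ii) The rest of the type II pilots.** The range parts lose $\lesssim\sum_{j\le J(i)}\Delta_iLu_i/\epsilon_j\lesssim Lu_i$ for incentive $i$.

By Lemma 2(a) and $s\le\ell$, the later screening rounds of one step lose $\lesssim s^3e^{-\ell/4}W/\epsilon\lesssim W/\epsilon$. Either $W/\epsilon\le2U$, or (3) gives $W\le6V$, and then $W/\epsilon=\sqrt{BW}/(Ly)\le\sqrt{6BV}/L$. Over $O(L)$ steps, the total is $\lesssim UL+\sqrt{BV}$.

**(iii) The rest of the type I pilots.** The incentives $i<k$ cost at most $U/\epsilon+U$ in a step. They lose at most $2U$ per step, and $O(UL)$ overall.

For the range parts of incentive $i$, let $j$ be the last type I step with $i\in S_j$ and $i\ge k_j$. By geometric summation they lose $\lesssim Lu_is_j$. Since $A/U_{k_j}\ge L^2$,
$$s_j\le2\big(A/(LU_{k_j})\big)^{1/4}\le2\sqrt{A/(LU_i)} .$$
By (4), the sum over $i$ is $\lesssim\sqrt{ALU}\le A$.

**(iv) Range parts of probes and completions.** The steps with $\epsilon_{j+1}\ge\Delta_i/2$ lose $\lesssim Lu_i$ in total for incentive $i$.

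Call step $j$ *critical for $i$* if all earlier calls were sound, $i\in S_j$ and $\epsilon_{j+1}<\Delta_i/2$. This is determined before the step starts. By (3), at most one step is critical for $i$.

Call the pilot *accurate for $i$* if $|\tilde\Delta_i-\Delta_i|\le\epsilon'$ and $\tilde\Delta_*\le\epsilon'$. In a critical step with an accurate pilot,
$$\Delta_i/16\le\gamma_i\le3\Delta_i/16,\qquad\gamma_*\le\Delta_i/16 .$$
Thus $2\gamma_i+2\gamma_*<\Delta_i$, and on $\mathcal G$ the probe removes $i$ at a loss $\lesssim Lu_i$. With an inaccurate pilot, the loss is $\lesssim Lu_is$. It remains to bound the probability of inaccuracy, given the past.

*Type II.* One of the thresholds lies in $(\delta^*-2\gamma,\delta^*-\gamma]$. By Lemma 2, except with probability $O(se^{-\ell/2})=O(1/s)$, the following all hold:

- the screen at that threshold returns something;
- no screen at a threshold of at least $\delta^*+\gamma$ does;
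- the readings of $i$ and $*$ are within $\gamma$ of their means.

Then $|\tilde\delta-\delta^*|\le2\gamma$, and the pilot is accurate for $i$. The expected extra loss for $i$ is therefore $\lesssim Lu_i$.

*Type I.* On $\mathcal G$, the pilot is accurate for everyone unless $|\tilde\delta_i-\delta_i|>\gamma$ for some $i<k$. By Chebyshev's inequality, this has probability at most $16ks^2V/(U\epsilon)$. Being a probability, it is also at most the square root of that quantity. The expected extra loss of the step, over all incentives, is therefore
$$\lesssim ULs\cdot s\sqrt{\frac{kV}{U\epsilon}}=s^2\sqrt{k/z}\,\sqrt{BV}\lesssim z^{-1/8}\sqrt{BV},$$
because $k\le z^{1/2}$ and $s^2\le4z^{1/8}$. On every run, $\sum_jz_j^{-1/8}=O(1)$.

Adding (i)–(iv), the phase has expected loss $\lesssim\sqrt{BV}+A$ on $\mathcal G$.

### A.4 Loss in the bisection phase

Condition on the first phase and on $\mathcal G$, so that (3) holds at its end. Since $y<1$, we have $BW\le3BV+UL\sqrt{BW}$. Hence
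$$B\eta=\sqrt{BW}\le\sqrt{3BV}+UL .$$
It suffices to show that the expected loss of this phase is $\lesssim B\eta$.

Subscripts now refer to the bisection steps $j=0,\dots,K-1$. By Lemma 2(a), step $j$ always costs $H_j\lesssim\ell_jW/w_j^2=2B(\eta/w_j)^{3/2}$. Therefore
$$\sum_jH_j\lesssim B,\qquad\sum_jw_jH_j\lesssim B\eta.\tag{5}$$

State $j\in\{0,\dots,K\}$ is the state after $j$ steps. Call it *valid* if $*\in S$, $\delta^*\le a_j+w_j$ and the champion's density is at least $a_j$. State 0 is valid. A valid state $j$ is followed by an invalid one only if one of the following happens:

- $*$ is removed;
- the screen returns nothing although $\delta^*>a_j+3w_j/4$;
- the screen returns an incentive of density below $a_j+w_j/4$.

By the bound for readings and Lemma 2, this has probability $\lesssim e^{-\ell_j/2}$. Let $j^\circ$ be the largest index such that states $0,\dots,j^\circ$ are all valid, and put $Z=w_{j^\circ}$. Then
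$$\mathbb EZ\lesssim\eta+\sum_{j<K}w_je^{-\sqrt{w_j/\eta}}\lesssim\eta .$$
Since $a_j$ is nondecreasing, $\delta^*-a_j\le\max\{w_j,Z\}$ for all $j$.

Call $i$ *poor* at step $j$ if $\delta_i\le a_j-2w_j$. No member of $S$ is poor at step 0, and a poor incentive stays poor.

**Incentives that are not poor.** At step $j$ these have $\Delta_i\le Z+3w_j$. By (5), spending on them loses $\lesssim BZ+B\eta$. The final champion was either the champion in state $j^\circ$ or was returned in a step with $w_j\le Z$. Unless it was poor when returned, its gap is thus at most $4Z$, and the final period loses at most $4BZ$.

**Poor incentives.** Let $j_i\ge1$ be the first step at which $i$ is poor; this is a stopping time. Let $Y_i$ be the spending on $i$ in steps $j\ge j_i$, plus $B$ if $i$ is the final champion and was returned in such a step. If $i$ is never poor, its terms below are zero. We have $\sum_iY_i\lesssim B$. Since $i$ was not poor at step $j_i-1$, we also have $\Delta_i\le Z+4w_{j_i}$.

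Suppose $i\in S$ is poor at the start of step $j$. By Lemma 2(c), the expected contribution of this step to $Y_i$ is
$$\lesssim p_i\ell_jW/w_j^2+Bp_ie^{-\ell_j/2}\lesssim p_iB(\eta/w_j)^{3/2}.$$
Moreover, $i$ stays in $S$ with probability at most $e^{-2}$, and $e^{-2}(4/3)^{3/2}<1$. Summing over $j\ge j_i$, conditionally on the history before step $j_i$, gives $\mathbb E[w_{j_i}Y_i]\lesssim p_iB\eta$. Hence
$$\mathbb E\sum_i\Delta_iY_i\lesssim B\,\mathbb EZ+B\eta\lesssim B\eta .$$
Together with (1), A.2 and A.3, this proves Theorem 1. □

## Appendix B: Proof of Theorem 2

Let $N_t$ be the money spent in the first $t$ periods, and $N_t(G)$ the part spent on a set $G$ of incentives. Count unspent money as spent in period $T$ on a dummy of density zero, so that $N_0=0$ and $N_T=B$.

**Lemma 3** *Let $\nu$ be an instance with equal densities. Let $G$ be nonempty, $\theta\in(0,1)$, $M\ge0$, $R,\Delta>0$ and $n=\lfloor M/(\theta\sum_{i\in G}u_i)\rfloor$. Suppose that, for each $i\in G$, changing only the law of $i$ gives instances $\nu^+$ and $\nu^-$ such that:*

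- *the density of $i$ is shifted by $+\Delta$ and $-\Delta$ respectively;*
- *the joint law of $n$ outputs of $i$ changes by at most $\theta$ in total variation;*
- *the policy has regret at most $R$ on both.*

*Then, for every $M'\ge4R/(\theta\Delta)$,*
$$\Pr\nolimits_\nu\big(\exists t<T:\ N_t(G)\le M,\ N_{t+1}\ge M'\big)\le4\theta .$$

*Proof* Let $E$ be this event. On $E$, let $t$ be the first such index and $n_i$ the number of users of $i$ in the first $t$ periods. We have $\sum_{i\in G}u_i\mathbb E_\nu[n_i1_E]\le M$. By Markov's inequality, some $i\in G$ has $\Pr_\nu(E,\,n_i>n)\le\theta$.

Split $E\cap\{n_i\le n\}$ into $E^-$, where $N_{t+1}(\{i\})\ge M'/2$, and the remainder $E^+$. Both events depend on the outputs of $i$ only through the first $n$. On $E^\pm$, at least $M'/2$ is spent on options whose gap under $\nu^\pm$ is at least $\Delta$. Thus $\Pr_{\nu^\pm}(E^\pm)\le2R/(\Delta M')\le\theta/2$, and so $\Pr_\nu(E^\pm)\le3\theta/2$. □

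For $\Delta\le p\le1/2$, we have $\mathrm{KL}(\mathrm{Ber}(p\pm\Delta)\,\|\,\mathrm{Ber}(p))\le2\Delta^2/p$. Pinsker's inequality then gives
$$\mathrm{TV}\big(\mathrm{Ber}(p)^{\otimes n},\mathrm{Ber}(p\pm\Delta)^{\otimes n}\big)\le\Delta\sqrt{n/p}.\tag{6}$$
In the rest of this appendix, $\theta=1/8$ and $m=B/U$. In parts (b) and (c), $\ln m\le L\le3+2\ln m$.

**Part (a).** Let all outputs be $1/2\pm\sigma$ with equal probability. Take $G$ to be all incentives and $M=B$. Shift the two probabilities by $1/(32\sqrt m)$, so that $\Delta=\sigma/(16\sqrt m)$. This is allowed by (6), and it keeps $V\le\sigma^2U$. For $M'=B$, the event in Lemma 3 is certain. So the regret exceeds $B\Delta/32$ on one of the shifted instances.

**Part (b).** Let $o$ minimise $t_i=\max\{c_i,u_i(\ln m)/8\}$. In the instance $\nu$, let $o$ always output $1/2$ and all other incentives output 0.

Fix $i\ne o$ and put $n=\lfloor(\ln m)/8\rfloor$. Let $E$ be the event that $i$ gets at most $n$ users. If the law of $i$ is changed to $\mathrm{Ber}(3/4)$, then $E$ has probability at least $4^{-n}\Pr_\nu(E)$. On $E$, at least $B/2$ then goes to options of gap at least $1/4$. Hence
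$$\Pr\nolimits_\nu(E)\le8\cdot4^nL^\kappa m^{-1/2}\le1/2$$
for large $m$. Outside $E$, at least $t_i$ is spent on $i$. The regret on $\nu$ is therefore at least $\frac14\sum_{i\ne o}t_i\ge\frac18\sum_it_i\gtrsim C+UL$.

**Part (c).** Call an open interval $(M,M')\subseteq(0,B)$ *forced* under $\nu$ if it contains some $N_t$ with probability at least $1/2$. Whenever Lemma 3 applies with $M<M'\le B$, the interval is forced, because avoiding it implies the event of that lemma. If $Q$ disjoint intervals are forced under one instance, then $T\ge Q/2$.

*A noisy instance.* Let all outputs be $\mathrm{Ber}(1/2)$, and let $G$ be all incentives. For $M\ge U$, take $\Delta=\sqrt{U/M}/32$ and $R=2L^\kappa\sqrt{BU}$. By (6), Lemma 3 applies with $M'=\Lambda\sqrt{BM}$, where $\Lambda=2^{11}L^\kappa$. While $B/M\ge\Lambda^4$, we have $B/M'\ge(B/M)^{1/4}$. Iterating from $M=U$ gives, for large $m$,
$$2T\ge\log_4\frac{\ln m}{4\ln\Lambda}\gtrsim\ln L.\tag{7}$$

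*A noise-free instance.* Let all outputs equal $1/2$. Fix $k\le I$ and $M\ge B/k$, so that $M\ge U$. Take $G=\{k,\dots,I\}$ and $p=U_k/(64M)$. In $\nu^+$ (respectively $\nu^-$), each output of $i$ is replaced by 1 (respectively 0) with probability $p$. Then $\Delta=p/2$, and the total variation is at most $np\le\theta$.

Since $u_i\le U/k$ for $i\in G$, these instances have $BV\le BUp/k\le U^2\le A^2$. We may therefore take $R=2L^\kappa A$, and then
$$\frac{4R}{\theta\Delta}=2^{13}L^\kappa\frac{A}{U_k}M\le e^{\kappa'f(k)}M,$$
where $f(k)=\ln(A/U_k)\ge\ln L>1$ and $\kappa'=\kappa+11$. So $(M,e^{\kappa'f(k)}M)$ is forced whenever it lies in $[B/k,B]$.

For each $\xi\in\{1,2,4,\dots\}$ with $\xi\le\ln I$, put $k_\xi=\lceil e^\xi\rceil$. The range $[Be^{-\xi},Be^{-\xi/2}]$ contains $\lfloor\xi/(2\kappa'f(k_\xi))\rfloor$ disjoint forced intervals. These ranges have disjoint interiors, and there are at most $1+\log_2L$ of them.

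Since $f$ is nondecreasing, the terms $1/(kf(k))$ with $\xi\le\ln k<2\xi$ sum to at most $2\xi/f(k_\xi)$. The terms with $k\le2$ sum to at most 2. Hence
$$2T\ge\frac1{4\kappa'}\Big(\sum_{k=1}^I\frac1{kf(k)}-2\Big)-1-\log_2L .$$
Combining this with (7) gives $T\ge c_\kappa\Psi(A)$. □

## Appendix C: Proof of Theorem 3

Here constants may depend on $T$, $I$, the costs and the group sizes. Put $\sigma=\max_i\sigma_i$, which has the same order as $\sqrt V$.

### C.1 Sufficiency

Let $\rho=B^\alpha$ and $\lambda=B^\beta$. Define
$$m_1=\rho,\qquad m_2=\min\{\rho^2,\lambda\sqrt\rho\},\qquad m_{t+1}=\lambda\sqrt{m_t}\quad(t\ge2).$$
Condition (2) says that $m_T\ge B$.

A *survey of size $n\ge1$* of incentive $i$ takes one period and $O(nL)$ users. It computes the median $d_i$ of $\lceil16L\rceil$ means, each of $\lceil n\rceil$ outputs. It also computes $b$ as in the first period of Measure$(i,1/n)$, and sets $e_i=2\sqrt{b/n}$.

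By Chebyshev's inequality, each mean errs by more than $2\sigma_i/\sqrt n$ with probability at most $1/4$. Hoeffding's inequality and the proof of Lemma 1 then give
$$|d_i-\delta_i|\le2\sigma_i/\sqrt n\le e_i\le4\sigma/\sqrt n+3/n,$$
except with probability $3e^{-2L}$. Failures contribute $O(1)$ to (1), so assume that none occurs.

**The policy.** Period 1 surveys every incentive at size $m_1$. After period $t$, remove each $i$ with $d_i+e_i<\max_{i'}(d_{i'}-e_{i'})$. Among the survivors, let $q_t$ be the smallest survey size of that period, and put
$$\hat\Delta_i=\max_{i'}d_{i'}-d_i,\qquad D_t=\max\{1,m_{t+1}/q_t\}.$$
If $t+1<T$, period $t+1$ surveys each survivor at size
$$n_i=\max\big\{m_{t+1},\ \min\{\lambda\sqrt{q_t},\ 32D_t/\hat\Delta_i\}\big\}.$$
Period $T$ is spent on a survivor with $\hat\Delta_i=0$.

**Analysis.** The best incentive always survives, and $q_t\ge m_t$. Every survivor of period $t$ satisfies
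$$|\hat\Delta_i-\Delta_i|\le4\sigma/\sqrt{q_t},\qquad\Delta_i\le16\sigma/\sqrt{q_t}+12/q_t.\tag{8}$$

We claim that $D_t\le\rho+\lambda\sigma$. This holds for $t=1$, since $m_2\le\rho^2$. For the inductive step, write $q=q_{t+1}$. We must bound $m_{t+2}/q=\lambda\sqrt{m_{t+1}}/q$.

- If $q\ge\lambda\sqrt{q_t}$, this is at most $\sqrt{m_{t+1}/q_t}\le D_t$.
- If $\sigma\sqrt q\ge1$, it is at most $\lambda/\sqrt q\le\lambda\sigma$.
- Otherwise, take a survivor $i$ of period $t+1$ with $n_i=q$. Its estimate $\hat\Delta_i$ from period $t$ satisfies $q\hat\Delta_i\ge32D_t$. Applying (8) at $t$ and at $t+1$,
$$32D_t\le12+16\sigma\sqrt q+4\sigma q/\sqrt{q_t}\le28+4\sigma q/\sqrt{q_t}.$$
Hence $\sigma q\ge D_t\sqrt{q_t}\ge\sqrt{m_{t+1}}$, and again $m_{t+2}/q\le\lambda\sigma$.

This proves the claim.

Now consider a survey in period $t+1$. If $n_i=m_{t+1}$, then (8) and $m_{t+1}\le\lambda\sqrt{q_t}$ give $n_i\Delta_i\le16\lambda\sigma+12D_t$. Otherwise
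$$n_i\Delta_i\le n_i\hat\Delta_i+4\sigma n_i/\sqrt{q_t}\le32D_t+4\lambda\sigma .$$
Period 1 loses $O(\rho L)$. Period $T$ loses at most $4\sigma B/\sqrt{m_{T-1}}\le4\lambda\sigma$. By (1), the regret is $O(L(\rho+\lambda\sigma))$.

### C.2 Necessity

Suppose the regret is always at most $\rho+\lambda\sigma$, where now $\rho=\Lambda B^\alpha$, $\lambda=\Lambda B^\beta$ and $\Lambda\ge1$ is polylogarithmic. We use Lemma 3 with $G=\{1\}$ and $\theta=1/(20T)$.

First take $M=0$, all outputs equal to $1/2$, and alternatives that are constantly 1 or 0. The lemma shows that $N_1<M_1:=8\rho/\theta$ except with probability $4\theta$. The first period uses no data, so this holds on every instance.

For $p\le1/2$, let $\nu_p$ be the instance in which incentive 1 has law $\mathrm{Ber}(p)$ and all others always output $p$. Suppose that $\rho=O(\lambda\sqrt p)$ and $M\ge u_1/p$. Shift $p$ by $\Delta=\theta\sqrt{\theta pu_1/M}\le p$ for incentive 1. By (6), Lemma 3 applies with $R=\rho+\lambda\sqrt{2p}=O(\lambda\sqrt p)$. So, under $\nu_p$ and except with probability $4\theta$,
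$$N_t(\{1\})\le M\quad\Longrightarrow\quad N_{t+1}=O(\lambda\sqrt M).\tag{9}$$
Below we always have $1/p=O(\rho)$, and each $M$ is of order at least $\rho$. Enlarging constants therefore ensures $M\ge u_1/p$.

**First constraint.** Take $p=1/2$ and apply (9) for $t=1,\dots,T-1$. The failure probabilities sum to less than one, so
$$B=N_T=O\big(\lambda^{2-2^{3-T}}(\lambda\sqrt\rho)^{2^{2-T}}\big).$$
Letting $B\to\infty$ gives (2) when $\beta+\alpha/2\le2\alpha$.

**Second constraint.** Suppose instead that $2\alpha<\beta+\alpha/2$. Take $p=\min\{1/2,\theta u_1/M_1\}=\Theta(1/\rho)$. Then $\rho=O(\lambda\sqrt p)$, because $3\alpha/2<\beta$.

Let $\nu'$ be $\nu_p$ with incentive 1 always outputting 0. This instance is noise-free, so its regret is at most $\rho$. Under $\nu'$, therefore, $N_2(\{1\})\le\rho/(\theta p)=O(\rho^2)$ except with probability $\theta$.

Run the policy on $\nu_p$ and $\nu'$ with the same internal randomness. Except with probability $5\theta$, we have $N_1<M_1$ and the first $\lfloor M_1/u_1\rfloor$ outputs of incentive 1 under $\nu_p$ are all zero. The two runs then choose the same second period. So $N_2(\{1\})=O(\rho^2)$ under $\nu_p$, except with probability $6\theta$.

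Apply (9) for $t=2,\dots,T-1$. The failure probabilities again sum to less than one, so
$$B=O\big(\lambda^{2-2^{3-T}}(\rho^2)^{2^{2-T}}\big).$$
This gives (2) in the remaining case. □
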